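# Large Deviation Principle for the Greedy Exploration Algorithm over Inhomogeneous Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the greedy exploration of a random graph with $N$ vertices and independent edges of probabilities $p_{ij}$, assuming that the expected degrees are uniformly integrable. An explicit action functional gives matching exponential bounds for the trajectory if and only if $\sum p_{ij}^2=o(N)$. We deduce a path large deviation principle whenever the matrices $(Np_{ij})$ converge in the cut metric to an integrable kernel, and another for the hypercube percolated to a fixed mean degree. The known rate function of $G(N,c/N)$ arises exactly when the matrices converge to the constant $c$ in cut norm. For percolation with mean degree $c$ on arbitrary regular graphs of diverging degree, the lower tail of the size of the independent set has the Erdős–Rényi exponent. So does the upper tail near the typical value, and the whole upper tail under a spectral condition, but not in general.

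**Keywords:** large deviations, greedy exploration, inhomogeneous random graphs, cut metric, quasirandomness.

## 1. Introduction

The greedy algorithm builds a maximal independent set of a graph on $N$ vertices, one vertex at a time. It repeatedly picks a uniformly random *unexplored* vertex, makes it *active*, and makes its unexplored neighbours *blocked*. Write $Z_k^N$ for the number of active or blocked vertices after $k$ steps. The first $k$ with $Z_k^N=N$ is denoted by $T_N^*$, and it is the size of the independent set produced.

This procedure is both a basic model of random sequential adsorption and a benchmark for local algorithms. Under a growth assumption, the typical value of $T_N^*/N$ depends only on the local limit of the graphs (Krivelevich et al., 2024). We ask how much of this universality survives for events of exponentially small probability.

For the Erdős–Rényi (ER) graph $G(N,c/N)$, Pittel (1982) gave exponential upper bounds for the tails of $T_N^*$. Bermolen, Goicoechea, Jonckheere and Mordecki (2022) proved a large deviation principle (LDP) for the whole trajectory, which is the theorem that we extend. Kolesnik (2022) put the tail exponent in closed form and showed that Pittel's bounds are sharp. Bermolen, Goicoechea and Jonckheere (2023) treated configuration models with bounded degrees. These works use symmetry to reduce the exploration to a Markov chain of fixed dimension. With general edge probabilities the state is the entire unexplored set, and we know of no earlier LDP for the exploration in that setting.

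In this article we remove the symmetry. Assuming uniformly integrable expected degrees and $\sum p_{ij}^2=o(N)$, we prove upper and lower bounds in terms of a deterministic control problem. They give an LDP under cut convergence, the framework of Bollobás, Janson and Riordan (2010). This includes block models and percolation with probability $c/N$ on convergent dense graphs. The limit kernel may be unbounded, discontinuous or reducible.

The bounds themselves require no convergence, which lets us address universality. Among independent-edge models with uniformly integrable expected degrees, the ER rate function for the *trajectory* characterizes quasirandomness. In contrast, the ER exponent for the lower tail of the *size* holds for percolation with mean degree $c$ on all regular graphs of diverging degree.

The proof follows the approach to nonlinear large deviations of Chatterjee and Dembo (2016), in which configurations are grouped by the field they generate; see also Austin (2019). The condition $\sum p_{ij}^2=o(N)$ is the mean-field assumption of Basak and Mukherjee (2017), who used it to prove universality for ferromagnetic Potts models. Path LDPs for mean-field jump processes on structured networks appear in MacLaurin (2024). The difficulty specific to our problem is that the cost is singular: blocking a vertex with no active neighbour is impossible, and the selection probabilities degenerate at the end of the run.

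Section 2 states the main theorem and derives its consequences. Section 3 proves it.

## 2. Main Results

### 2.1. Greedy exploration with independent edges

Let $P_N=(p_{ij})$ be a deterministic symmetric $N\times N$ matrix with entries in $[0,1]$ and zero diagonal. Here $N$ tends to infinity along any sequence. Each edge $ij$ is present independently with probability $p_{ij}$, and $\mathbb P$ averages over both the graph and the algorithm. Set $Z_k^N=N$ for $k\ge T_N^*$ and
$$Y_t^N=Z^N_{\lfloor Nt\rfloor}/N,\qquad 0\le t\le1.$$

Let $\mathcal D$ be the space of càdlàg maps $[0,1]\to[0,1]$ with the uniform distance. For $\Gamma\subset\mathcal D$, let $\Gamma^\delta$ consist of the paths within distance $\delta$ of some element of $\Gamma$, and write $I(\Gamma)=\inf_\Gamma I$. All LDPs have speed $N$. Our rate functions are finite only on continuous paths, so the LDPs in the uniform and Skorokhod topologies are equivalent.

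Norms, inner products and integrals without limits refer to Lebesgue measure on $[0,1]$, and $\bar f=\int f$. A *kernel* is a symmetric integrable function $\kappa:[0,1]^2\to[0,\infty)$. Its operator is $Kf(x)=\int\kappa(x,y)f(y)\,dy$ and its degree function is $d=K1$. The cut norm and cut distance are
$$\|\kappa\|_\square=\sup_{S,S'}\Big|\int_{S\times S'}\kappa\Big|,\qquad \delta_\square(\kappa',\kappa)=\inf_\psi\|\kappa'-\kappa^\psi\|_\square,$$
where $\kappa^\psi$ is the rearrangement of $\kappa$ by a measure-preserving bijection $\psi$. If $0\le f\le1$, then $\|Kf-K'f\|_1\le2\|\kappa-\kappa'\|_\square$.

Identify vertex $i$ with the interval $((i-1)/N,i/N]$. Let $\kappa_N$ be the kernel with values $Np_{ij}$, with operator $K_N$ and degree function $d_N$. Thus $K_N$ acts as $P_N$ on functions of the vertex, and $d_N(i)$ is the expected degree of $i$. We consider two assumptions.

- **(A1)** The functions $d_N$ are uniformly integrable.
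- **(A2)** $\varepsilon_N:=N^{-1}\sum_{i,j}p_{ij}^2\to0$.

Both hold when the edges of a $\Delta$-regular graph are kept with probability $c/\Delta$ and $\Delta\to\infty$.

For any family of kernels with uniformly integrable degrees, there is a bounded nondecreasing function $\omega$ with $\omega(0+)=0$ such that every member satisfies
$$\langle d,f\rangle\le\omega(\bar f)\qquad\text{for all }0\le f\le1.\tag{2.1}$$

### 2.2. Large Deviation Principle

Let $\ell(x|y)=x\log(x/y)-x+y$, with $\ell(0|y)=y$ and $\ell(x|0)=\infty$ for $x>0$. This function is nonnegative, jointly convex, lower semicontinuous and homogeneous of degree one. It satisfies
$$\theta x\le\ell(x|y)+e^\theta y\quad(\theta>0),\qquad \ell(x|y)\ge\frac{(x-y)^2}{2\max(x,y)}.\tag{2.2}$$

**Definition 2.1.** A *control* $\pi=(T,a,b)$ consists of a duration $T\in[0,1]$ and nonnegative measurable functions $a_t(x),b_t(x)$ on $[0,T]\times[0,1]$ such that
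$$\bar a_t=1,\qquad u_t:=1-\int_0^t(a_s+b_s)\,ds\ge0.$$
Its *path* is $\varphi_\pi(t)=1-\bar u_{t\wedge T}$. It is *complete* if $u_T=0$. Define
$$J_\kappa(\pi)=\int_0^T\!\!\int\Big[\ell\big(a_t\,|\,u_t/\bar u_t\big)+\ell\big(b_t\,|\,u_tKa_t\big)\Big]dx\,dt\tag{2.3}$$
and $I_\kappa(\varphi)=\inf\{J_\kappa(\pi):\pi\text{ complete},\ \varphi_\pi=\varphi\}$.

Here $a$ and $b$ are the rates of activation and blocking, and $u$ is the unexplored density. The first term of (2.3) is the entropy of selecting vertices non-uniformly. The second is the Poisson cost of blocking at an atypical rate. Note that $\bar u_t\ge T-t$.

For $\kappa=\kappa_N$, averaging a control over the interval of each vertex preserves its path and, by convexity, does not increase its cost. We may then take controls to be functions of the vertex.

**Theorem 2.2 (LDP for $\{Y^N\}_N$).** *Fix $\delta,M>0$.*

*(a) Assume (A1) and (A2). For all large $N$, every $\Gamma\subset\mathcal D$ satisfies*
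$$\tfrac1N\log\mathbb P(Y^N\in\Gamma)\le-\min\{I_{\kappa_N}(\Gamma^\delta),M\}+\delta,\tag{2.4}$$
*and every control $\pi$ with $J_{\kappa_N}(\pi)\le M$ satisfies*
$$\tfrac1N\log\mathbb P\Big(\sup_{t\le T}|Y_t^N-\varphi_\pi(t)|\le\delta\Big)\ge-J_{\kappa_N}(\pi)-\delta.\tag{2.5}$$

*(b) Let $\mathcal K$ be a family of kernels with uniformly integrable degrees. Then $\bigcup_{\kappa\in\mathcal K}\{I_\kappa\le M\}$ is equicontinuous. Moreover, there is $\eta>0$ such that*
$$I_{\kappa'}(\Gamma^\delta)\le I_\kappa(\Gamma)+\delta$$
*whenever $\kappa,\kappa'\in\mathcal K$, $\|\kappa-\kappa'\|_\square\le\eta$ and $I_\kappa(\Gamma)<M$.*

*(c) If $\delta_\square(\kappa_N,\kappa)\to0$ for a kernel $\kappa$, then (A1) and (A2) hold, and $\{Y^N\}_N$ satisfies the LDP on $\mathcal D$ with good rate function $I_\kappa$.*

The proof occupies Section 3. For complete controls, the supremum in (2.5) may be taken over $[0,1]$, since $Y^N$ is nondecreasing.

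**Remark 2.3 (The ER case).** If $\kappa\equiv c>0$, then $Ka_t=c$. By Jensen's inequality the best control for a given path is $a=1$, $b=\dot\varphi-1$. Hence
$$I_c(\varphi)=\int_0^T\ell\big(\dot\varphi-1\,|\,c(1-\varphi)\big)\,dt$$
if $\varphi$ is absolutely continuous, starts at $0$, has slope at least $1$ until it reaches $1$ at time $T$, and then stays there. Otherwise $I_c(\varphi)=\infty$. Thus (c) contains Theorem 2.1 of Bermolen et al. (2022). The only zero of $I_c$ is $z\wedge1$, where $z(t)=(1+1/c)(1-e^{-ct})$. It reaches $1$ at $T^*=c^{-1}\log(1+c)$.

The following identity splits the cost into a convex part and a bounded part.

**Proposition 2.4.** *Let $H_\kappa(\pi)=\int_0^T\!\int[\ell(a_t|1)+\ell(b_t|Ka_t)]$. Then*
$$J_\kappa(\pi)=H_\kappa(\pi)+\int_0^T\big[\log\bar u_t-\langle1-u_t,Ka_t\rangle\big]dt+\int\ell(u_T|1).\tag{2.6}$$
*In particular, $H_\kappa(\pi)\le J_\kappa(\pi)+1+\bar d$.*

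*Proof.* Since $a=b=0$ almost everywhere on $\{u=0\}$, we have almost everywhere
$$\ell(a|u/\bar u)=\ell(a|1)-a\log u+a\log\bar u+u/\bar u-1,$$
$$\ell(b|uKa)=\ell(b|Ka)-b\log u-(1-u)Ka.$$
Integrate, using $-\int_0^T(a+b)\log u\,dt=\int_0^T\dot u\log u\,dt=\ell(u_T|1)$. The last claim follows from $\bar u_t\ge T-t$ and $\int_0^TKa_t\,dt\le d$. ∎

Assumption (A2) cannot be weakened.

**Proposition 2.5.** *Assume (A1), and let $\mathrm{id}(t)=t$. Then*
$$\tfrac1N\log\mathbb P(\|Y^N-\mathrm{id}\|_\infty\le\delta)\le-\bar d_N/2-\varepsilon_N/4+o_\delta(1),\tag{2.7}$$
*where $o_\delta(1)\to0$ as $\delta\to0$, uniformly in $N$. Consequently, the conclusion of Theorem 2.2(a) holds for all $\delta,M$ only if (A2) holds.*

*Proof.* On this event $T_N^*\ge(1-\delta)N$, so some set of at most $\delta N$ vertices has an independent complement. There are $e^{No_\delta(1)}$ such sets. Since $\log(1-p)\le-p-p^2/2$, each has this property with probability at most $\exp(-N[\bar d_N/2+\varepsilon_N/4-\frac32\omega(\delta)])$. This proves (2.7).

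The control $(1,1,0)$ has path $\mathrm{id}$ and cost $\bar d_N/2$. Comparing (2.5) with (2.7) therefore forces $\varepsilon_N\to0$. ∎

Parts (a) and (b) can also produce an LDP without reference to a limit kernel.

**Corollary 2.6.** *Keep each edge of the hypercube $\{0,1\}^k$ with probability $c/k$, where $k\ge c$, and let $I^{(k)}$ be the corresponding functional $I_{\kappa_N}$. As $k\to\infty$, $\{Y^N\}$ satisfies the LDP whose good rate function is the lower semicontinuous envelope of $\inf_kI^{(k)}$.*

*Proof.* Goodness follows from the equicontinuity in (b), and the upper bound then follows from (2.4).

Fix $j\ge c$ and put $r=\lfloor k/j\rfloor$. Use only the edges in the first $rj$ directions, each with probability $c/(rj)$. This changes the kernel by at most $2cj/k$ in $L^1$. Map a vertex to the parities of its first $j$ blocks of $r$ coordinates. This map preserves the uniform measure and intertwines the modified operator with that of $\{0,1\}^j$. Controls on $\{0,1\}^j$ therefore lift with the same path and cost.

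By (b) and (2.5), $\liminf N^{-1}\log\mathbb P(Y^N\in O)\ge-I^{(j)}(O)$ for every open $O$. Optimize over $j$. ∎

### 2.3. Large deviations for the size of the independent set

The functional $\tau(y)=\inf_t\{t+1-y(t)\}$ is 1-Lipschitz on $\mathcal D$. Each step explores at least one vertex, so $\tau(Y^N)=T_N^*/N$. Likewise $\tau(\varphi_\pi)=T$ for complete controls. By contraction, Theorem 2.2(c) and Corollary 2.6 give LDPs for $T_N^*/N$. We now compute tail exponents for asymptotically regular models.

For $w<e^{-cs}$, define
$$\Psi_s(w)=-\log(1-w)+\int_0^s\log(1-we^{ct})\,dt,\qquad F_c(s)=\sup_w\Psi_s(w).$$
The function $F_c$ is the ER exponent of Pittel (1982) and Kolesnik (2022). For $0<s<1$, differentiation shows that the supremum is attained at the unique solution $w(s)$ of
$$\int_0^s\frac{1-w}{e^{-ct}-w}\,dt=1.\tag{2.8}$$
Indeed, the left side increases strictly in $w$ from $s$ to $\infty$. The function $w(s)$ is continuous and has the sign of $T^*-s$.

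**Theorem 2.7.** *Assume (A2) and $\|d_N-c\|_1\to0$, where $c>0$.*

1. *For every $s\in(0,T^*)$,*
$$\lim_N\tfrac1N\log\mathbb P(T_N^*\le sN)=-F_c(s).$$
2. *There is $s_c\in(T^*,1)$, depending only on $c$, such that for every $s\in(T^*,s_c)$,*
$$\lim_N\tfrac1N\log\mathbb P(T_N^*\ge sN)=-F_c(s).$$
3. *If the smallest eigenvalues satisfy $\liminf_N\lambda_{\min}(P_N)\ge-1$, the last formula holds for every $s\in(T^*,1)$.*

*Proof.* **Reduction to constant degree.** The hypothesis implies (A1). Put $\mu=\min(1,c/d_N)$, $\kappa'(x,y)=\mu(x)\mu(y)\kappa_N(x,y)$ and $f=c-K'1\ge0$. Let
$$\kappa(x,y)=\kappa'(x,y)+f(x)f(y)/\bar f,$$
omitting the last term if $f=0$. Then $K1=c$. Also $\|\kappa'-\kappa_N\|_1\le2\|d_N-c\|_1$ and $\bar f\le3\|d_N-c\|_1$, so $\|\kappa-\kappa_N\|_1\to0$. By Theorem 2.2(b), we may use this $N$-dependent kernel $\kappa$ in (2.4), and in (2.5) for complete controls.

**Lower bounds.** We use the ER extremal of Bermolen et al. (2022). Let $w=w(s)$, $\psi(t)=-\log(1-we^{ct})$, and
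$$u_t=(e^{-ct}-w)\int_t^s\frac{dy}{e^{-cy}-w},\qquad a_t=1,\qquad b_t=cu_te^{\psi(t)}.$$
Then $u_0=1$ by (2.8), $u_s=0$, $\dot u=-1-b$ and $\dot\psi=c(e^\psi-1)$. This is a complete control of duration $s$, with cost
$$\int_0^s(b\psi-u\dot\psi)\,dt=\psi(0)-\int_0^s\psi\,dt=F_c(s).$$
All three lower bounds follow from (2.5), applied at nearby values of $s$, and the continuity of $F_c$.

**Upper bounds.** Take a complete control of finite cost and duration $T$, and let $w<e^{-cT}$. Define
$$A_t=\int_0^ta_y\,dy,\quad\Lambda_t=KA_t,\quad S_t=\exp\Big(-\int_0^t\frac{dy}{\bar u_y}\Big),\quad q_t=-\dot S_t=\frac{S_t}{\bar u_t}.$$
Since $u_t=\int_t^T(a+b)$, Fubini's theorem gives
$$\int_0^Tu_tKa_t\,dt=\int_0^T(a_t+b_t)\Lambda_t\,dt,\qquad T=-\int_0^T(\bar a_t+\bar b_t)\log S_t\,dt.$$
Hence (2.6) becomes
$$J_\kappa(\pi)=\int_0^T\!\!\int\Big[a\log\frac a{qe^{-\Lambda}}+b\log\frac b{Se^{-\Lambda}Ka}\Big].$$

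Introduce
$$g_t=q_t\,\frac{e^{-ct}-w}{1-w},\qquad a_t^0=g_te^{ct-\Lambda_t},\qquad b_t^0=\frac{S_te^{-\Lambda_t}Ka_t}{1-w},\qquad\zeta_t=\int e^{ct-\Lambda_t}-1.$$
As $\bar\Lambda_t=ct$, Jensen's inequality gives $\zeta_t\ge0$. The total mass of $a+b$ is one, so
$$J_\kappa(\pi)-\Psi_T(w)=\int_0^T\!\!\int[\ell(a|a^0)+\ell(b|b^0)]+1-\int_0^T\!\!\int(a^0+b^0).$$
Integrating the derivative of $S_te^{-\Lambda_t}$ and using $w<e^{-cT}$, we find
$$\begin{aligned}(1-w)\int_0^T\!\!\int(a^0+b^0)&=1-S_Te^{-cT}(1+\zeta_T)-w\int_0^Tq_t(1+\zeta_t)\,dt\\&\le1-w-w\int_0^Tq_t\zeta_t\,dt.\end{aligned}$$
With $E=\int_0^T\!\int\ell(a|a^0)\ge0$, it follows that
$$J_\kappa(\pi)-\Psi_T(w)\ge E+\frac w{1-w}\int_0^Tq_t\zeta_t\,dt.\tag{2.9}$$
We bound the right side in each case, with $w=w(s)$.

*Case 1.* Here $w>0$, so the right side is nonnegative.

*Case 2.* Here $w<0$, so $0\le g_t\le q_t$ and $\int_0^Tg_t\,dt\le1$. Let $V(t)=\|A_t-t\|_2$, the distance from $A_t$ to the constants. Since $K1=c$, the operator $K$ has norm at most $c$ on $L^2$. Thus $\|\Lambda_t-ct\|_2\le cV(t)$ and $|\Lambda_t-ct|\le c$. Taylor's formula gives $\zeta_t\le\frac12c^2e^cV(t)^2$.

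The function $A_t^0=\int_0^ta^0_y\,dy$ is at most $e^c$, and convexity gives $\int\ell(A_t|A_t^0)\le E$. By (2.2), $\|A_t-A_t^0\|_2^2\le2e^cE$. Comparing $A_t^0$ with the constant $\int_0^tg_y\,dy$ yields
$$V(t)\le\sqrt{2e^cE}+ce^c\int_0^tg_yV(y)\,dy.$$
By Gronwall's inequality, $\zeta_t\le C_cE$ with $C_c=c^2e^{2c+2ce^c}$. The right side of (2.9) is therefore nonnegative if $|w|\le1/C_c$. Choose $s_c$ so that this holds on $(T^*,s_c)$.

*Case 3.* Put $f=A_T-T$. We have $\int_0^T\langle a_t,\Lambda_t-ct\rangle dt=\frac12\langle f,Kf\rangle$, so
$$E=\int_0^T\!\!\int a\log a+\tfrac12\langle f,Kf\rangle+\int_0^T[\ell(1|g_t)+g_t\zeta_t]\,dt.$$
By Jensen's inequality and (2.2), the first term is at least $\int\ell(A_T|T)\ge\frac12\|f\|_2^2$. Moreover $g_t+wq_t/(1-w)\ge0$. Since $|f|\le1$ and $\lambda_{\min}(P_N)\le0$, the right side of (2.9) is at least
$$\tfrac12\big(1+\lambda_{\min}(P_N)\big)\|f\|_2^2-\tfrac12\|\kappa-\kappa_N\|_1\ge-o(1).$$

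In every case $J_\kappa(\pi)\ge\Psi_T(w)-o(1)$, uniformly in $\pi$. Apply (2.4) to $\{\tau\le s\}$ or $\{\tau\ge s\}$. In Case 1 the relevant controls have $T\le s+\delta$. For small $\delta$ we have $w<e^{-c(s+\delta)}$, and then $\Psi_T(w)\ge\Psi_{s+\delta}(w)$. In the other cases $T\ge s-\delta$ and $\Psi_T(w)\ge\Psi_{s-\delta}(w)$. Let $N\to\infty$ and then $\delta\to0$. ∎

**Remark 2.8.** Part 3 covers percolation on every sequence of regular graphs of diverging degree when $c\le1$. Some restriction on the upper tail is necessary. On a regular bipartite graph, the algorithm begins by activating one entire side with probability at least $2^{-N}$. But $F_c(\frac12)\ge\Psi_{1/2}(-1)\ge c/8-\log2$, which exceeds $\log2$ when $c>16\log2$.

### 2.4. On the graphs with the Erdős–Rényi rate function

Unlike the size, the trajectory detects every macroscopic inhomogeneity.

**Theorem 2.9.** *Assume (A1) and let $c>0$. Then $\{Y^N\}_N$ satisfies the LDP with rate function $I_c$ if and only if $\|\kappa_N-c\|_\square\to0$.*

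*Proof.* Sufficiency is Theorem 2.2(c). Assume conversely that the LDP holds.

**Mean degree.** For $t<T^*$ we have $Y_t^N\to z(t)$ in probability. While $Z_k^N\le z(t)N$, the next increment has conditional mean at most $1+\bar d_N/(1-z(t))$. Optional stopping gives
$$\mathbb E\min\{Y_t^N,z(t)\}\le t\big[1+\bar d_N/(1-z(t))\big].$$
Let $N\to\infty$, divide by $t$ and let $t\to0$ to get $\liminf\bar d_N\ge c$. Since $I_c(\mathrm{id})=c/2$, (2.7) gives $\limsup(\bar d_N+\varepsilon_N/2)\le c$. Hence $\bar d_N\to c$ and (A2) holds.

We can now compare (2.5) with the assumed upper bound. Suppose that, along a subsequence, controls $\pi_N$ have a fixed duration $T$, and that their paths converge uniformly on $[0,T]$ to a piecewise linear $\varphi$ with $\varphi(T)<1$. As $I_c$ is good,
$$\liminf J_{\kappa_N}(\pi_N)\ge\int_0^T\ell\big(\dot\varphi-1\,|\,c(1-\varphi)\big)dt.\tag{2.10}$$

**Individual degrees.** Let $S=\{d_N>\bar d_N\}$ and $a=1+\mathbf 1_S-|S|\le2$, where $|S|$ is Lebesgue measure. Then
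$$\int K_Na=\bar d_N+\tfrac12\|d_N-\bar d_N\|_1.$$
Suppose that $\|d_N-c\|_1\not\to0$. By (A1), for some $R$ the functions $g_N=(K_Na)\mathbf 1_{\{K_Na\le R\}}$ satisfy $\bar g_N\to c'>c$ along a subsequence.

Fix $\gamma>0$ and take the control $(T,a,\gamma g_N)$ with $T$ small. It has $u=1-O(T)$, uniformly in $N$. Divide (2.10) by $T$ and let $T\to0$ to obtain
$$\ell(\gamma c'|c)\le\log2+\gamma c'(\log\gamma-1)+2c.$$
This says that $\gamma c'\log(c'/c)\le\log2+c$, which fails for large $\gamma$. Therefore $\|d_N-c\|_1\to0$.

**Cut norm.** We use a control that creates an imbalance in the unexplored set, exploits it, and then removes it. Take any functions $f=f_N$ with $|f|\le1$ and $\bar f=0$. Let $g=K_Nf/d_N$, with $0/0=0$. Then $|g|\le1$, and $\bar g\to0$ because $\int d_Ng=\langle d_N-c,f\rangle$.

Fix $\epsilon\in(0,\frac14)$. On four consecutive intervals of lengths $\epsilon^2,\frac18,\epsilon^2,\frac18$, let $(\theta_t,\gamma_t)$ take the values
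$$\big(1,\tfrac1{8\epsilon^2}\big),\qquad(\epsilon,0),\qquad\big(-1,\tfrac1{8\epsilon^2}\big),\qquad(-\epsilon,0).$$
Let $T$ be the total length, $\Theta_t=\int_0^t\theta$, $\Xi_t=\int_0^t\gamma\theta$ and $\varphi(t)=t+\int_0^t\gamma$. Then
$$\Theta_T=\Xi_T=0,\qquad\int_0^T\theta\Theta=0,\qquad\int_0^T\theta\,\Xi=\frac\epsilon{64},\qquad\int_0^T\theta^2\le3\epsilon^2.$$

Define $\pi_N$ by $a_t=1+\theta_tf$ and $b_t=\gamma_t(1+\theta_tg)\min(1,d_N/c)$. It is a control, since $u_T\ge\frac34-T>0$. We have $K_Na_t=d_N(1+\theta_tg)$, and $1-u_t=\varphi(t)+\Theta_tf+\Xi_tg+o(1)$ in $L^1$. Uniformly in $t$,
$$\langle1-u_t,K_Na_t\rangle=c\varphi(t)+c\theta_t\Theta_t\langle f,g\rangle+c\theta_t\Xi_t\|g\|_2^2+o(1).$$
The map $y\mapsto\ell(\gamma_t\min(1,y/c)|y)$ is Lipschitz, so homogeneity gives $\int\ell(b_t|K_Na_t)=\ell(\gamma_t|c)+o(1)$. Also $\ell(a_t|1)\le\theta_t^2$, and $u_T\to1-\varphi(T)$ in $L^1$. Applying (2.6) to both kernels, we get
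$$J_{\kappa_N}(\pi_N)\le J_c(T,1,\gamma)+3\epsilon^2-\frac{c\epsilon}{64}\|g\|_2^2+o(1).$$

The first term on the right equals the right side of (2.10). Hence $\limsup\|g\|_2^2\le192\epsilon/c$ for every $\epsilon$, and so $\|K_Nf_N\|_1\to0$. Take $f_N=\mathbf 1_{S_N}-|S_N|$ for arbitrary measurable sets $S_N$. Together with $\|d_N-c\|_1\to0$, this gives $\|\kappa_N-c\|_\square\to0$. ∎

For example, the percolated hypercube is bipartite, so $\|\kappa_N-c\|_\square\ge c/4$. Its path rate function thus differs from $I_c$ for every $c>0$, although for $c\le1$ both tails of $T_N^*$ have the ER exponent.

## 3. Proof of Theorem 2.2

### 3.1. Outline and conventions

The proof has four steps.

- **Step 1.** Pass between controls and discrete schemes. This proves (b).
- **Step 2.** Group the runs of the algorithm into $e^{o(N)}$ classes and associate a scheme with each. This proves (2.4).
- **Step 3.** Realize a scheme by labelling the vertices at random. This proves (2.5).
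- **Step 4.** Prove compactness of the level sets and deduce (c).

Fix $M$ and a function $\omega$ such that all kernels considered satisfy (2.1). Constants $C$ depend only on $M$ and $\omega$. We use a small time step $h$, and write $o_h(1)$ for a quantity bounded by a function of $h,M,\omega$ that vanishes as $h\to0$. Put $\theta_h=-\log(h+\omega(3h))$, which tends to infinity.

In Steps 2 and 3, we fix a small $h_0$ and take $n=\lceil h_0N\rceil$ and $h=n/N$. There $o(1)$ refers to $N\to\infty$, and is uniform in $\Gamma$ and in the control.

We compare nondecreasing paths in $\mathcal D$ as follows. Suppose two of them differ by at most $\eta$ at the times $0,h,\dots,mh$. Suppose also that one of them increases by at most $\eta$ between consecutive such times and is at least $1-\eta$ at $mh$. Then their uniform distance is at most $2\eta$.

### 3.2. Step 1: Discretization of controls

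A *scheme* $\mathsf s=(\alpha_l,\beta_l)_{l=1}^m$, with $m\ge0$, is a family of nonnegative functions such that
$$\bar\alpha_l=h,\qquad v_l:=1-\sum_{k\le l}(\alpha_k+\beta_k)\ge0,\qquad\bar v_m\ge h.$$
Thus $mh\le1$ and $\bar v_l\ge(m-l+1)h$. For nonnegative integrable functions $\lambda=(\lambda_l)$, define
$$\begin{aligned}\Phi(\mathsf s,\lambda)&=\sum_l\Big[\int\big(\ell(\alpha_l|h)+\ell(\beta_l|\lambda_l)\big)+h\log\bar v_l-\langle1-v_l,\lambda_l\rangle\Big]+\int\ell(v_m|1)\\&=\sum_l\Big[\int\Big(\alpha_l\log\frac{\alpha_l}h+\beta_l\log\frac{\beta_l}{\lambda_l}\Big)+h+h\log\bar v_l+\langle v_l,\lambda_l\rangle\Big]+\int v_m\log v_m.\end{aligned}\tag{3.1}$$
Let $\Phi^-_\kappa(\mathsf s)$ be its value at $\lambda_l=K\alpha_l$. Define $\Phi_\kappa^+(\mathsf s)$ in the same way, with $v_{l-1}$ replacing $v_l$ inside the brackets.

We have $\sum_lh\log\bar v_l\ge\int_0^1\log t\,dt=-1$. So if $\Phi(\mathsf s,\lambda)\le M+1$ and $\sum_l\bar\lambda_l\le\omega(1)+1$, then
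$$\sum_l\int\big[\ell(\alpha_l|h)+\ell(\beta_l|\lambda_l)\big]\le C.\tag{3.2}$$

Suppose that $\Phi_\kappa^-(\mathsf s)\le M+1$. By (3.2), the function $f=\sum_l\alpha_l\mathbf 1_{\{\alpha_l>\sqrt h\}}\le1$ satisfies $\bar f\le C/(\frac12\log\frac1h-1)$. Therefore
$$\begin{aligned}\Phi_\kappa^+(\mathsf s)-\Phi_\kappa^-(\mathsf s)&=-h\log\bar v_m+\sum_l\langle\alpha_l+\beta_l,K\alpha_l\rangle\\&\le h\log\tfrac1h+\sqrt h\,\omega(1)+\omega(\bar f)=o_h(1).\end{aligned}\tag{3.3}$$

**Proposition 3.1.** *If $J_\kappa(\pi)\le M$, then $\varphi_\pi$ increases by $o_h(1)$ on every interval of length $3h$. Moreover, there is a scheme with $0\le T-mh<2h$, $v_l=u_{lh}$ and $\Phi_\kappa^-(\mathsf s)\le J_\kappa(\pi)$.*

*Proof.* By (2.1), the mass of $Ka$ over such an interval is at most $\omega(3h)$. By (2.2) with $\theta=\theta_h$ and Proposition 2.4, the mass of $b$ is at most $C/\theta_h$. This proves the first claim.

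Take $m=(\lfloor T/h\rfloor-1)^+$, and let $\alpha_l,\beta_l$ be the integrals of $a,b$ over $[(l-1)h,lh]$. Restricting $\pi$ to $[0,mh]$ does not increase its cost. Apply (2.6) to this restriction, and use Jensen's inequality and $u_t\ge v_l$ on each interval. ∎

The converse construction tolerates an error in the blocking intensities. This is how we handle the singularity of the cost.

**Proposition 3.2.** *Suppose that $\Phi(\mathsf s,\lambda)\le M$ and $\sum_l\|\lambda_l-K\alpha_l\|_1\le h$. Then some complete control $\pi$ satisfies*
$$J_\kappa(\pi)\le\Phi(\mathsf s,\lambda)+\omega(\bar v_m)+o_h(1),\qquad\varphi_\pi(lh)=1-\bar v_l+o_h(1)\quad(0\le l\le m).$$

*Proof.* Put $\chi_l=\min(1,K\alpha_l/\lambda_l)$, with $\chi_l=1$ where $\lambda_l=0$. Replace $\beta_l$ by $\beta_l'=\chi_l\beta_l$. This gives a scheme $\mathsf s'$ with $0\le v_l'-v_l\le v_m'-v_m$.

We have $(1-\chi_l)\lambda_l\le|\lambda_l-K\alpha_l|$. Thus (3.2) and (2.2), with $\theta=\log(1/h)$, give
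$$\eta:=\bar v_m'-\bar v_m=\sum_l\int(1-\chi_l)\beta_l\le C/\log(1/h).$$
Since $\ell(x|y')\le\ell(x|y)+y'-y$ for $y'\ge y$, homogeneity gives
$$\ell(\beta_l'|K\alpha_l)\le\ell(\beta_l|\lambda_l)+|\lambda_l-K\alpha_l|.$$
For the other terms in the first line of (3.1), we have $\ell(v_m'|1)\le\ell(v_m|1)$ and
$$\sum_lh\log\frac{\bar v_l'}{\bar v_l}\le\int_0^1\log\Big(1+\frac\eta t\Big)dt,\qquad\sum_l\big[\langle1-v_l,\lambda_l\rangle-\langle1-v_l',K\alpha_l\rangle\big]\le h+\omega(\eta).$$
Hence $\Phi_\kappa^-(\mathsf s')\le\Phi(\mathsf s,\lambda)+o_h(1)$. By (3.3), the same bound holds for $\Phi_\kappa^+(\mathsf s')$.

Set $a=\alpha_l/h$ and $b=\beta_l'/h$ on $((l-1)h,lh]$. By (2.6), this control costs at most $\Phi_\kappa^+(\mathsf s')$. Complete it by taking $a=v_m'/\bar v_m'$ and $b=0$ for a further time $\bar v_m'$. By (2.3), the additional cost is $\frac12\langle v_m',Kv_m'\rangle\le\omega(\bar v_m)+\omega(\eta)$. ∎

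*Proof of Theorem 2.2(b).* Equicontinuity follows from Proposition 3.1. Given a complete control with $J_\kappa(\pi)\le M$, take the scheme of that proposition, for which $\bar v_m=o_h(1)$. If $\|\kappa-\kappa'\|_\square\le h^2/2$, Proposition 3.2 applies to $\kappa'$ with $\lambda_l=K\alpha_l$. The resulting control has cost at most $J_\kappa(\pi)+o_h(1)$, and its path is within $o_h(1)$ of $\varphi_\pi$. Take $h$ small. ∎

### 3.3. Step 2: The upper bound

Assume (A1) and (A2), and put $q=\max(\varepsilon_N,1/N)^{1/2}\to0$.

**Proposition 3.3.**

*(i) There is an event $\mathcal G$, of probability at least $1-e^{-(M+2)N}$, on which $Y^N$ increases by $o_h(1)$ on every interval of length $3h$.*

*(ii) The sets of vertices can be divided into $e^{o(N)}$ classes such that $\|K_N\mathbf 1_S-K_N\mathbf 1_{S'}\|_1\le2\sqrt{3q}$ whenever $S,S'$ are in the same class.*

*Proof.* (i) The number of edges meeting a given set of at most $3n$ vertices is a sum of independent Bernoulli variables, with mean at most $N\omega(3h)$. By Chernoff's bound with parameter $\theta_h$, it exceeds $(M+4)N/\theta_h$ with probability at most $e^{-(M+3)N}$. Take a union bound over at most $2^N$ sets.

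(ii) We use Maurey's sampling argument. Keep each element of $S$ independently with probability $q$, obtaining $S_0$. Then $\mathbb E|S_0|\le qN$ and
$$\mathbb E\|q^{-1}K_N\mathbf 1_{S_0}-K_N\mathbf 1_S\|_2^2\le\varepsilon_N/q\le q.$$
Some outcome therefore has $|S_0|\le3qN$ and squared error at most $3q$. Classify $S$ by such an $S_0$. ∎

*Proof of (2.4).* For a run of the algorithm, put $m=(\lfloor T_N^*/n\rfloor-1)^+$. For $l\le m$, let $\mathcal A_l$ and $\mathcal B_l$ be the vertices activated and blocked in steps $(l-1)n+1,\dots,ln$. Let $\mathcal U_l$ be the unexplored set after step $ln$. Call $\sigma=(\mathcal A_l,\mathcal B_l)_{l\le m}$ the *record* of the run, and put $\Lambda_l=K_N\mathbf 1_{\mathcal A_l}$.

Given the first $l-1$ blocks of steps, the edges inside $\mathcal U_{l-1}$ have their original law. To produce block $l$, the graph must have no edge between $\mathcal A_l$ and $\mathcal U_l$, and each vertex of $\mathcal B_l$ must have a neighbour in $\mathcal A_l$. Given such a graph, the required selections have probability at most $n!/|\mathcal U_l|^n$. The record $\sigma$ thus has probability at most
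$$W(\sigma)=\prod_{l=1}^m\bigg[\frac{n!}{|\mathcal U_l|^n}\exp\Big(-\sum_{j\in\mathcal U_l}\Lambda_l(j)\Big)\prod_{j\in\mathcal B_l}\Lambda_l(j)\bigg].$$

Consider the records that occur on $\mathcal G\cap\{Y^N\in\Gamma\}$. Group them by $m$, by the sizes $|\mathcal U_l|$, and by the classes of the sets $\mathcal A_l$. There are $e^{o(N)}$ groups.

Fix a group of total weight $\mathcal W=\sum W(\sigma)>0$, and give it the probability law $Q=W/\mathcal W$. The marginals $\alpha_l(j)=Q(j\in\mathcal A_l)$ and $\beta_l(j)=Q(j\in\mathcal B_l)$ form a scheme $\mathsf s$ with $\bar v_l=|\mathcal U_l|/N$. By convexity, $\|\Lambda_l-K_N\alpha_l\|_1\le2\sqrt{3q}$ throughout the group.

Set $\lambda_l=K_N\alpha_l+h^2$. Then
$$\log\Lambda_l\le\log\lambda_l+h^{-2}|\Lambda_l-K_N\alpha_l|,\qquad\langle\mathbf 1_{\mathcal U_l},\Lambda_l\rangle\ge\langle\mathbf 1_{\mathcal U_l},\lambda_l\rangle-h^2-o(1).$$
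We have $\log\mathcal W=\mathrm{Ent}(Q)+\mathbb E_Q\log W$, where $\mathrm{Ent}$ is Shannon entropy. Subadditivity over the vertices gives
$$\tfrac1N\mathrm{Ent}(Q)\le-\int\Big[\sum_l(\alpha_l\log\alpha_l+\beta_l\log\beta_l)+v_m\log v_m\Big].$$
By Stirling's formula, $N^{-1}\log(n!/|\mathcal U_l|^n)=h\log h-h-h\log\bar v_l+o(1)$. Comparing with the second line of (3.1), we obtain
$$\tfrac1N\log\mathcal W\le-\Phi(\mathsf s,\lambda)+h+o(1).$$

Suppose that $\Phi(\mathsf s,\lambda)\le M$, and take the control $\pi$ of Proposition 3.2. Choose a run in $\mathcal G$ whose trajectory $y$ lies in $\Gamma$ and whose record lies in this group. Then $y(lh)=1-\bar v_l$, and $\bar v_m=o_h(1)$ because fewer than $2n$ steps remain. Hence $\|y-\varphi_\pi\|_\infty=o_h(1)$. For small $h_0$, this gives $\Phi(\mathsf s,\lambda)\ge I_{\kappa_N}(\Gamma^\delta)-o_h(1)$.

Every group therefore satisfies
$$\tfrac1N\log\mathcal W\le-\min\{I_{\kappa_N}(\Gamma^\delta),M\}+o_h(1)+o(1).$$
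Sum over the groups and add $\mathbb P(\mathcal G^c)$. Taking $h_0$ small and then $N$ large proves (2.4). ∎

### 3.4. Step 3: The lower bound

Let $J_{\kappa_N}(\pi)\le M$, with $\pi$ a function of the vertex. Take the scheme $\mathsf s$ of Proposition 3.1. By (3.3),
$$\Phi_{\kappa_N}^+(\mathsf s)\le J_{\kappa_N}(\pi)+o_h(1).\tag{3.4}$$

Independently, place each vertex $j$ in $\mathcal A_l$, $\mathcal B_l$ or $\mathcal U_m$, with probabilities $\alpha_l(j)$, $\beta_l(j)$ and $v_m(j)$. Denote the labelling by $\sigma$ and its law by $Q$. Let $\mathcal U_l$ be the complement of $\bigcup_{k\le l}(\mathcal A_k\cup\mathcal B_k)$.

We discard the vertices whose labels would be hard to realize. The set $\mathcal R=\{i:\max_jp_{ij}>\sqrt q\}$ has at most $qN$ elements. Put
$$\mathcal A_l'=\mathcal A_l\setminus\mathcal R,\qquad\Lambda_l=K_N\mathbf 1_{\mathcal A_l'},\qquad\lambda_l=K_N\alpha_l,\qquad\rho=(q+\omega(q))^{1/3},$$
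so that $N^{-1/6}\le\rho\to0$. The discarded set is
$$\mathcal X=\mathcal R\cup\bigcup_l\{j\in\mathcal B_l:\lambda_l(j)<\rho\ \text{ or }\ \Lambda_l(j)<(1-\rho)\lambda_l(j)\}.$$

**Proposition 3.4.** *With $Q$-probability $1-o(1)$, the following hold for all $l$:*

1. $|\mathcal X|=o(N)$, $|\mathcal A_l'|=(h+o(1))N$ *and* $|\mathcal U_l|=(\bar v_l+o(1))N$;
2. $N^{-1}\log Q(\sigma)=\int[\sum_k(\alpha_k\log\alpha_k+\beta_k\log\beta_k)+v_m\log v_m]+o(1)$;
3. $\langle\mathbf 1_{\mathcal U_{l-1}},\Lambda_l\rangle=\langle v_{l-1},\lambda_l\rangle+o(1)$;
4. $N^{-1}\sum_{j\in\mathcal B_l\setminus\mathcal X}\log\Lambda_l(j)\ge\int\beta_l\log\lambda_l-o(1)$.

*Proof.* A vector $\xi$ of independent Bernoulli variables satisfies $\mathbb E\|K_N(\xi-\mathbb E\xi)\|_2^2\le q^2$. Hence $\mathbb E_Q\|\Lambda_l-\lambda_l\|_1\le q+\omega(q)=\rho^3$. The error in item 3 is at most
$$\|\Lambda_l-\lambda_l\|_1+\|K_N(\mathbf 1_{\mathcal U_{l-1}}-v_{l-1})\|_1,$$
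so item 3 follows from Markov's inequality.

The expected proportion of vertices with $\lambda_l\ge\rho$ and $\Lambda_l<(1-\rho)\lambda_l$ is at most $\rho^3/\rho^2$. By (2.2) and (3.2), $\int\beta_l\mathbf 1_{\{\lambda_l<\rho\}}\le C/\log(1/\rho)$. Thus $\mathbb E_Q|\mathcal X|=o(N)$. The rest of item 1, and item 2, follow from Chebyshev's inequality. For item 2, each vertex contributes variance at most $2m+1$, since $p\log^2p\le1$ on $[0,1]$.

For item 4, let $g=\mathbf 1_{\{\lambda_l\ge\rho\}}\log\lambda_l$, so that $g\ge\log\lambda_l$. Since $(g^+)^2\le\lambda_l$, we have $\|g^+\|_2^2\le\omega(1)$ and $\|g\|_2^2\le\omega(1)+\log^2\rho=o(N)$. The left side of item 4 is at least
$$\log(1-\rho)+\langle\mathbf 1_{\mathcal B_l},g\rangle-\langle\mathbf 1_{\mathcal X},g^+\rangle.$$
With probability $1-o(1)$, the middle term is $\langle\beta_l,g\rangle+o(1)$ by Chebyshev's inequality, and the last is $o(1)$ by Cauchy–Schwarz. ∎

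*Proof of (2.5).* Call $\sigma$ *good* if it satisfies these four properties. Let $E_\sigma$ be the event that:

- the algorithm first activates the vertices of $\mathcal A_1'$, then those of $\mathcal A_2'$, and so on up to $\mathcal A_m'$;
- a vertex outside $\mathcal X$ is blocked in stage $l$ exactly when it belongs to $\mathcal B_l$.

To bound its probability, require for each $l$ that every vertex of $\mathcal B_l\setminus\mathcal X$ have exactly one neighbour in $\mathcal A_l'$, and that every other vertex of $\mathcal U_{l-1}\setminus\mathcal X$ have none. Different values of $l$ involve disjoint sets of edges.

On such a graph the prescribed selections are possible in any order within each stage. During stage $l$, the unexplored set is contained in $\mathcal U_{l-1}\cup\mathcal X$. Since $\log(1-p)\ge-p/(1-\sqrt q)$ for $p\le\sqrt q$,
$$\mathbb P(E_\sigma)\ge\prod_{l=1}^m\bigg[\frac{|\mathcal A_l'|!}{(|\mathcal U_{l-1}|+|\mathcal X|)^{|\mathcal A_l'|}}\exp\Big(-\frac{\sum_{j\in\mathcal U_{l-1}}\Lambda_l(j)}{1-\sqrt q}\Big)\prod_{j\in\mathcal B_l\setminus\mathcal X}\Lambda_l(j)\bigg].$$
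For good $\sigma$, Stirling's formula and (3.1) now give
$$\mathbb P(E_\sigma)\ge Q(\sigma)\exp\big(-N[\Phi_{\kappa_N}^+(\mathsf s)+o(1)]\big).$$

A given run belongs to $E_\sigma$ for only $e^{o(N)}$ good labellings. Indeed, $\sigma$ is determined by the run, the sizes $|\mathcal A_l'|$, the set $\mathcal X$, and the labels on $\mathcal X$. By (3.4),
$$\mathbb P\Big(\mathcal G\cap\bigcup_{\sigma\text{ good}}E_\sigma\Big)\ge e^{-N[J_{\kappa_N}(\pi)+o_h(1)+o(1)]}-e^{-(M+2)N}.$$

On this event, stage $l$ ends at time $lh+o(1)$, when $Y^N$ equals $\varphi_\pi(lh)+o(1)$. Every $t\le T$ is within $2h$ of some $lh$ with $0\le l\le m$. Propositions 3.1 and 3.3(i) then give
$$\sup_{t\le T}|Y_t^N-\varphi_\pi(t)|\le o_h(1)+o(1).$$
Take $h_0$ small and then $N$ large. ∎

### 3.5. Step 4: Convergent kernels

**Proposition 3.5.** *For every kernel $\kappa$, the level sets of $I_\kappa$ are compact.*

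*Proof.* Let $\pi^k$ be complete controls with $\limsup J_\kappa(\pi^k)\le M$. Extend $a^k,b^k$ by zero to $[0,1]^2$. Let $K_R$ be the operator of $\kappa\wedge R$. Since $\int_0^1a_t^k\,dt\le1$,
$$0\le K_Ra^k\le R,\qquad\iint(K-K_R)a^k\le\|\kappa-\kappa\wedge R\|_1.\tag{3.5}$$
Thus $\{Ka^k\}$ is uniformly integrable. So are $\{a^k\}$ and $\{b^k\}$, by (2.2) and Proposition 2.4.

By the Dunford–Pettis theorem, along a subsequence $T^k\to T$ and $(a^k,b^k)\to(a,b)$ weakly in $L^1$. By (3.5), also $Ka^k\to Ka$ weakly. The linear constraints pass to the limit, so $\pi=(T,a,b)$ is a complete control. The paths converge pointwise, hence uniformly, since they are monotone and the limit is continuous.

We pass to the limit in (2.6), whose last term equals $1$ for complete controls.

- The term $H_\kappa=\iint[a\log a+\ell(b|Ka)]$ is weakly lower semicontinuous in $(a,b,Ka)$, by convexity and Fatou's lemma.
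- The integrals of $\log\bar u_t^k$ converge, since $T^k-t\le\bar u_t^k\le1$ makes the integrands uniformly integrable.
- In the bilinear term, (3.5) lets us replace $K$ by $K_R$ with a uniformly small error. The term then equals $\iint a^kK_R(1-u^k)$. The second factor converges pointwise and boundedly, so the integral converges by Egorov's theorem and the weak convergence and uniform integrability of $a^k$.

Hence $J_\kappa(\pi)\le M$. ∎

*Proof of Theorem 2.2(c).* Choose rearrangements $\kappa^{\psi_N}$ with $\eta_N=\|\kappa_N-\kappa^{\psi_N}\|_\square\to0$. Then $d_N$ is within $2\eta_N$ in $L^1$ of a rearrangement of $d$. This proves (A1).

Assumption (A2) is close to an observation of Bollobás et al. (2010) that large entries are negligible. For a direct proof, let $\xi$ be a vector of independent uniform signs. Truncating $\kappa$ at $R$ gives
$$\mathbb E\|K_N\xi\|_1\le4\eta_N+\|\kappa-\kappa\wedge R\|_1+R/\sqrt N.$$
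Thus the left side tends to zero. By Khintchine's inequality, so does $N^{-1}\sum_i(\sum_jp_{ij}^2)^{1/2}$. The functions $i\mapsto\sum_jp_{ij}^2$ therefore tend to zero in measure. They are bounded by the uniformly integrable $d_N$, which proves (A2).

Rearranging a kernel does not change $I_\kappa$. For a closed set $\Gamma$, parts (a) and (b) give
$$\limsup\tfrac1N\log\mathbb P(Y^N\in\Gamma)\le-\min\{I_\kappa(\Gamma^{2\delta}),M\}+2\delta.$$
By Proposition 3.5, $I_\kappa(\Gamma^{2\delta})\to I_\kappa(\Gamma)$ as $\delta\to0$. Letting $M\to\infty$ gives the LDP upper bound.

If $I_\kappa(\varphi)<\infty$, the same two parts give
$$\liminf\tfrac1N\log\mathbb P(\|Y^N-\varphi\|_\infty\le2\delta)\ge-I_\kappa(\varphi)-2\delta$$
for every $\delta>0$. This is the LDP lower bound. ∎
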